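# Exactness of Turbo Decoding with Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the turbo decoding algorithm for two channels with smooth log-concave likelihoods, joined by a random interleaver. The channels need not be Gaussian, linear, sparse or random. We prove that, in the limit of large block length, the unmodified algorithm converges geometrically to the true posterior marginals, on average over coordinates and uniformly over channels. For a Gaussian prior the rate we obtain is the best possible. The proof rests on a sufficiency property: given the turbo messages, other coordinatewise communication between the decoders over the same number of rounds adds asymptotically nothing.

## 1 Introduction

A receiver often holds two sets of measurements of one signal that it can process separately but not jointly. The turbo decoding algorithm (TDA) [4] assigns a decoder to each set and lets the two trade one-dimensional marginals. It is belief propagation on a graph with many loops [16], so nothing in its derivation guarantees a correct answer. Experience suggests that it works when a long random permutation, the interleaver, is placed between the two channels.

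For convolutional codes this is explained by density evolution [20]. Each decoder is nearly local, and interleaving makes local neighborhoods into trees. Rusmevichientong and Van Roy [21, 22] took a different view. They defined the TDA for arbitrary densities on $\mathbb R^n$, where there are no neighborhoods to speak of. For Gaussian densities they proved that the covariances converge and that a fixed point has the correct mean (see also [25]). Their experiments showed that the variances can be far from correct, and they ended by asking about other classes of densities.

We answer this question for log-concave densities with a random interleaver. Let $b_i^k$ be the density that the TDA assigns to coordinate $i$ after $k$ iterations, and let $f_i$ be the true posterior marginal. Our central result, Theorem 2, is that

$$\limsup_{n\to\infty}\ \sup_{\text{channels}}\ \frac1n\sum_{i=1}^n \mathbb E\,W^2(b_i^k,f_i)\ \le\ 12\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{2k}.$$

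Here $W$ is the quadratic Wasserstein distance and $K$ is a bound on the condition number of the model. The TDA therefore recovers the entire marginal densities, at any fixed signal-to-noise ratio and without damping.

Three lines of work are close to ours. The first is the theorem of Au, Cébron, Dahlqvist, Gabriel and Male [2] that randomly permuted matrices are asymptotically free over the diagonal, with rates given in [12]. Their subordination equations have the form of the Gaussian variance recursion, so this theory bears on the variances in the Gaussian case. The second is state evolution for approximate message passing with rotationally invariant matrices [15, 19], along with its extensions to other matrix ensembles [7, 11, 23]. These results concern a matrix, subject to invariance, delocalization or limit assumptions, coupled to coordinatewise nonlinearities. In our setting both constituents may be nonlinear and nonseparable, and neither has to have a limit. The third is the optimality of message passing among first order methods, due to Celentano, Montanari and Wu [6]. Our Theorem 1 is a statement of that kind, proved by a different argument. We know of no earlier convergence or exactness theorem for the TDA with general non-Gaussian constituents.

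Section 2 defines the algorithm and Section 3 proves the two theorems. Section 4 shows by example that the rate is sharp, and that the interleaver and the order of limits are both needed.

## 2 Turbo Decoding with an Interleaver

A signal $x\in\mathbb R^n$ is drawn from a product density $p_0$. An independent, uniformly random permutation matrix $\tau$ is known to the receiver. Given $x$ and $\tau$, two channels independently produce

$$y_1\sim w_1(\cdot\mid x),\qquad y_2\sim w_2(\cdot\mid \tau x).$$

Let $p_a^*$ be the posterior density of $x$ given $(y_a,\tau)$, and let $f$ be the posterior density given $(y_1,y_2,\tau)$.

As in [21], the operator $\alpha$ normalizes a function to a density, and $\pi$ replaces a density by the product of its marginals. For $a\in\{1,2\}$ put $\bar a=3-a$. The TDA starts from $q_1^0=q_2^0=p_0$ and computes

$$\nu_a^k=\alpha\!\left(\frac{p_a^*\,q_{\bar a}^k}{p_0}\right),\qquad q_a^{k+1}=\alpha\!\left((\pi\nu_a^k)\,\frac{p_0}{q_{\bar a}^k}\right),\qquad b^k=\alpha\!\left(\frac{q_1^k\,q_2^k}{p_0}\right).$$

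We call $\nu_a^k$ the working posterior of decoder $a$. The output $b^k$ is a product density, meant to approximate $\pi f$.

For the proofs it helps to treat the channels symmetrically. Let $X\sim p_0$, let $\tau_1,\tau_2$ be independent uniform permutations, and draw $y_a\sim w_a(\cdot\mid\tau_aX)$. Setting $x=\tau_1X$ and $\tau=\tau_2\tau_1^{-1}$ recovers the model above. Put

$$Y_a=(y_a,\tau_a),\qquad Y=(Y_1,Y_2),\qquad V_a(x)=-\log w_a(y_a\mid\tau_ax).$$

Given $X=x$, the variables $Y_1$ and $Y_2$ are independent, with densities $e^{-V_1(x)}$ and $e^{-V_2(x)}$. We call the indices of $X$ *sites*. A *relabeling* by a permutation $\rho$ sends $X$ to $\rho X$ and $\tau_a$ to $\tau_a\rho^{-1}$. It preserves the law of $(X,Y)$.

## 3 The Log-Concave Case

We fix a function $\varphi$ and a number $L>0$, and make two assumptions.

- **Prior.** $p_0=e^{-\Phi}$, where $\Phi(x)=\sum_i\varphi(x_i)$. The density $e^{-\varphi}$ has mean zero, and $\varphi$ is $C^2$ with $1\le\varphi''\le M$.
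- **Channels.** Each $w_a(y\mid x)$ is a positive, jointly measurable density with respect to a $\sigma$-finite measure on a standard Borel space. For every $y$, the function $-\log w_a(y\mid\cdot)$ is $C^2$, and its Hessian has eigenvalues in $[0,L]$.

The channels may depend on $n$ in any way. Examples include observations of $Ax$ in Gaussian or logistic noise, quantized Gaussian measurements of $Ax$, and logistic or probit responses to $Ax$, for any matrix $A$ of bounded operator norm. The prior of [21] is the case $M=1$. Define

$$K=M+2L,\qquad \lambda=\frac{\sqrt K-1}{\sqrt K+1}.$$

We use the following standard facts [5, 17]. Let $\nu=e^{-U}$ be a density with $U\in C^1$ and $U-|x|^2/2$ convex. Under $\nu$, every 1-Lipschitz function has variance at most 1 and centered sixth moment at most an absolute constant. The transport and logarithmic Sobolev inequalities give, for every density $e^{-G}$ with $G\in C^1$,

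$$W^2(e^{-G},\nu)\le\int|\nabla G-\nabla U|^2e^{-G}. \tag{1}$$

The function $W^2$ is convex in each argument. If $\Gamma:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz and $\Gamma_j\mu$ denotes the law of its $j$th component under $\mu$, then

$$\sum_jW^2(\Gamma_j\mu,\Gamma_j\mu')\le W^2(\mu,\mu'). \tag{2}$$

Equality holds when $\Gamma$ is the identity and both measures are products.

Call $G$ *$c$-semiconcave* if it is $C^1$ and $G-c|x|^2/2$ is concave.

**Lemma 1**
(a) *If the functions $G_\omega$ are $L$-semiconcave and $0<\int e^{-G_\omega(x)}d\omega<\infty$ for all $x$, then $-\log\int e^{-G_\omega}d\omega$ is $L$-semiconcave.*
(b) *If $e^{-G}$ is a density and $G$ is $c$-semiconcave, then $\int e^{\theta\partial_iG}e^{-G}\le e^{c\theta^2/2}$ for all real $\theta$. In particular, $\int(\partial_iG)^2e^{-G}\le c$.*
(c) *Given $X$, the variable $\partial_iV_a(X)$ has mean zero and variance at most $L$.*

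*Proof:* (a) The functions $e^{-G_\omega+L|x|^2/2}$ are log-convex, and by Hölder's inequality so is their integral. They are positive and convex. On any cube, they and their gradients are therefore bounded by a constant times the sum of their values at the corners of a larger cube. Dominated convergence shows that the integral is $C^1$.

(b) Integrate over $x$ the inequality $e^{-G(x-\theta\mathbf e_i)}\ge e^{-G(x)+\theta\partial_iG(x)-c\theta^2/2}$.

(c) Integrate the same inequality for $V_a$ over the value of $Y_a$. This gives $\mathbb E[e^{\theta\partial_iV_a(X)}\mid X]\le e^{L\theta^2/2}$. Now expand at $\theta=0$. ∎

Let $\mathcal M$ and $\mathcal M_2$ be the sets of nondecreasing functions on $\mathbb R$ with Lipschitz constant at most $L$ and $2L$, respectively. We give them the norm $\|g\|=\sup_t|g(t)|/(1+t^2)$. In either set, the elements with $|g(0)|\le R$ form a compact subset. For $g\in\mathcal M_2$, let $\beta[g]$ be the density on $\mathbb R$ whose negative logarithm has derivative $\varphi'+g$. For $m\in\mathcal M^n$, let

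$$\nu_a[m]=\alpha\exp\Big(-\Phi(x)-V_a(x)-\sum_iu_i(x_i)\Big),\qquad u_i'=m_i.$$

**Lemma 2** *There is a vector $T_am\in\mathcal M^n$ such that the $i$th marginal of $\nu_a[m]$ is $\beta[m_i+(T_am)_i]$.*

*Proof:* Take $(T_am)_i$ to be the derivative of

$$x_i\mapsto-\log\int\exp\Big(-V_a(x)-\sum_{j\ne i}(\varphi+u_j)(x_j)\Big)\prod_{j\ne i}dx_j.$$

This function is convex by Prékopa's theorem that marginals of log-concave functions are log-concave [18]. It is $L$-semiconcave by Lemma 1(a). ∎

The TDA is therefore well defined, and it can be written as

$$m_a^0=0,\qquad m_a^{k+1}=T_am_{\bar a}^k,\qquad \nu_a^k=\nu_a[m_{\bar a}^k],\qquad b_i^k=\beta[m_{1,i}^k+m_{2,i}^k].$$

From now on we fix an arbitrary sequence of channel pairs and let $n\to\infty$. The letter $I$ denotes a uniformly random site, independent of everything else. A sequence of real random variables $Z$ is *small* if $\mathbb EZ^2\to0$. It is *tame* if

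$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E(|Z|-R)_+^2=0.$$

Small variables are tame. Tameness is preserved by sums and by conditional expectations. A tame variable that tends to zero in probability is small. A random element $g$ of $\mathcal M_2$ is called tame if $g(0)$ is.

**Lemma 3** *Let $g$ and $\tilde g$ be random elements of $\mathcal M_2$.*
(a) *If $Z$ has conditional law $\beta[g]$ given $g$, then $Z$ is tame if and only if $g$ is.*
(b) *If $\|g-\tilde g\|$ is small and $Z$ is any tame variable, then $g(Z)-\tilde g(Z)$ is small.*
(c) *If $g$ is tame, then $\|g-\tilde g\|$ is small if and only if $W(\beta[g],\beta[\tilde g])$ is small.*

*Proof:* (a) The function $\psi=\varphi'+g$ has slope between $1$ and $K$, and it has mean zero under $\beta[g]$. Hence $|\psi(0)|\le K\,\mathbb E[|Z|\mid g]$, which gives one direction. For the other, the zero $t_0$ of $\psi$ satisfies $|t_0|\le|\psi(0)|$, and integration by parts gives $\mathbb E(Z-t_0)^4\le3$.

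(b) For every $R$ we have $|g(Z)-\tilde g(Z)|\le(1+R^2)\|g-\tilde g\|+2L(|Z|-R)_+$.

(c) By (1), $W^2(\beta[g],\beta[\tilde g])\le\int(g-\tilde g)^2\,d\beta[g]$, so (a) and (b) give one direction. Suppose conversely that the distance is small. Then $\tilde g$ is tame by (a). On the compact set $\{|g(0)|\le R\}$, the map $\beta$ is injective and continuous for the bounded Lipschitz metric, which $W$ dominates. Its inverse is thus uniformly continuous, and so $\|g-\tilde g\|\to0$ in probability. This norm is at most $|g(0)|+|\tilde g(0)|+2L$, so it is tame, and hence small. ∎

### 3.1 Analysis of the Messages

Each decoder treats its incoming messages as independent pieces of evidence. We will show that this is asymptotically correct, and that it stays correct when the decoders exchange other information as well.

A *$k$-round protocol* is defined as follows.

- Initially the sites carry i.i.d. symbols $H^0=(H_i^0)$, independent of $(X,Y)$.
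- In round $t=1,\dots,k$, the two decoders simultaneously write one symbol each at every site. We let $H_i^t$ be the whole record at site $i$ after round $t$, and call $H^t=(H_i^t)_i$ the *transcript*.
- The symbols written by decoder $a$ in round $t$ are an arbitrary measurable function of $(Y_a,H^{t-1})$ that commutes with relabelings.
- All alphabets are countable, and they may depend on $n$.

Commuting with relabelings means that decoder $a$ works in its own ordering of the sites, using $y_a$ and $\tau_aH^{t-1}$. It implies that the pairs $(X_i,H_i^t)$ are exchangeable.

Sites with identical records form a *class*. A sequence of protocols is *coarse* if the expected number of classes in the final transcript is $o(n)$. Any protocol with alphabets of size $n^{o(1)}$ is coarse.

**Theorem 1** *Fix $k$. Every coarse $k$-round protocol can be enlarged, by having the decoders write additional symbols during the same $k$ rounds, to a coarse protocol whose final transcript $H$ satisfies*

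$$\mathbb E\,W^2\big(\mathrm{Law}(X\mid H),\,b^k\big)=o(n),\qquad \mathbb E\,W^2\big(\mathrm{Law}(X\mid Y_a,H),\,\nu_a^k\big)=o(n)\quad(a=1,2).$$

*In particular, no estimator computed from the transcript has mean squared error below that of the mean of $b^k$ by more than $o(n)$.*

The additional symbols will be rounded turbo messages.

#### 3.1.1 Preliminary Lemmas

The first lemma is the rectangle property of communication protocols [13]. For a transcript $h$ of positive probability, let $E_a(h)$ be the set of values of $Y_a$ for which decoder $a$ writes its part of $h$ when shown the preceding rounds of $h$. Define

$$S_a(x)=-\log\mathbb P\big(Y_a\in E_a(h)\mid X=x\big),\qquad\text{evaluated at }h=H.$$

**Lemma 4** *The functions $S_a$ are $L$-semiconcave. The density of $X$ given $H$ is $\alpha e^{-\Phi-S_1-S_2}$, and its density given $(Y_a,H)$ is $\alpha e^{-\Phi-V_a-S_{\bar a}}$.*

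*Proof:* The first claim is Lemma 1(a). By induction on the rounds,

$$\{H=h\}=\{H^0=h^0\}\cap\{Y_1\in E_1(h)\}\cap\{Y_2\in E_2(h)\}.$$

The variables $H^0,Y_1,Y_2$ are independent given $X$, so Bayes' rule gives both formulas. ∎

The next lemma takes the place of the tree structure used in density evolution. It says that symmetry and semiconcavity allow the gradient of a log-density to be read off from empirical distributions. We write $C$ for the class of the random site $I$, and $\langle\cdot\rangle$ for the average over $j\in C$.

**Lemma 5** *Let $H$ be the transcript of a coarse protocol, and let $e^{-G}$ be the density of $X$ given $H$. Let $g_i\in\mathcal M_2$ be obtained by applying one function to each record $H_i$, and suppose that $g_I$ is tame. Suppose also that, for every 1-Lipschitz function $\zeta$ chosen on the basis of $(H,I)$,*

$$\langle\zeta(X_j)\rangle-\int\zeta\,d\beta[g_I]\to0\quad\text{in probability.}\tag{3}$$

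*Then $\partial_IG(X)-\varphi'(X_I)-g_I(X_I)$ is small.*

*Proof:* Put $\psi=\varphi'+g_I$, and put $e_j=\partial_jG(X)-\psi(X_j)$ for $j\in C$. By Lemma 4, $G$ is $K$-semiconcave. By Lemma 1(b), $\partial_IG(X)$ is tame. So is $\psi(X_I)$, since $|\psi(X_I)|\le|\psi(0)|+K|X_I|$. It therefore suffices to show that $e_I\to0$ in probability. Note that $|C|\to\infty$ in probability, because $\mathbb E|C|^{-1}$ is the expected number of classes divided by $n$.

*An order relation.* Let $i,j\in C$. By exchangeability, the concave function $\hat G=G-K|x|^2/2$ is unchanged when $x_i$ and $x_j$ are swapped. Comparing its gradients at a point and at the swapped point gives Schur's condition

$$(\partial_j\hat G-\partial_i\hat G)(x_j-x_i)\le0.$$

Since $\psi$ is increasing, it follows that

$$X_i<X_j\quad\Longrightarrow\quad e_j-e_i\le K(X_j-X_i).\tag{4}$$

*An empirical Stein identity.* Fix a smooth, compactly supported function $\chi\ge0$ that is not identically zero, and condition on $(H,I)$. If $|\theta|\sup|\chi'|\le1/2$, then replacing $x_j$ by $x_j-\theta\chi(x_j)$ for all $j\in C$ is a diffeomorphism of $\mathbb R^n$. Make this substitution in $\int e^{-G}=1$. Semiconcavity and the bound $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$ give

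$$\mathbb E\Big[\exp\Big(\theta|C|\,\big\langle\chi(X_j)\partial_jG(X)-\chi'(X_j)\big\rangle\Big)\,\Big|\,H,I\Big]\le e^{c\theta^2|C|},$$

where $c$ depends only on $\chi$ and $K$. By Markov's inequality with small $\theta$ of either sign,

$$\big\langle\chi(X_j)\partial_jG(X)-\chi'(X_j)\big\rangle\to0\quad\text{in probability.}$$

The function $\chi\psi-\chi'$ has mean zero under $\beta[g_I]$, and its Lipschitz constant is bounded in probability. So (3) gives $\langle(\chi\psi-\chi')(X_j)\rangle\to0$, and subtracting gives $\langle\chi(X_j)e_j\rangle\to0$.

By compactness, $\int\chi\,d\beta[g]$ has a positive lower bound on $\{|g(0)|\le R\}$. Another use of (3) thus shows that $\langle\chi(X_j)\rangle$ is bounded away from zero in probability. Hence

$$r(\chi):=\frac{\langle\chi(X_j)e_j\rangle}{\langle\chi(X_j)\rangle}\to0\quad\text{in probability.}\tag{5}$$

*Combining the two.* Fix $\eta,R>0$. For each integer $\ell$ with $|\ell|\le R/\eta+2$, choose a function $\chi_\ell$ as above with support in $(\ell\eta,(\ell+1)\eta)$. Suppose that $|X_I|\le R$ and $X_I\in[\ell\eta,(\ell+1)\eta]$. Averaging (4) over the two adjacent intervals gives

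$$r(\chi_{\ell+1})-2K\eta\ \le\ e_I\ \le\ r(\chi_{\ell-1})+2K\eta.$$

By (5), $\limsup_n\mathbb P(|e_I|>3K\eta)\le\mathbb P(|X_1|>R)$. Since $\eta$ and $R$ are arbitrary, the lemma follows. ∎

#### 3.1.2 Proof of Theorem 1

*Proof:* In round $t$, decoder $a$ will write an additional symbol $\tilde m_{a,i}^t\in\mathcal M$ at each site $i$. The original rules ignore these symbols. Let $H^t$ now denote the enlarged transcript, and let $S_a^t$ be the corresponding functions of Lemma 4. We construct the symbols inductively so that the protocol stays coarse and, for $a=1,2$:

(i) $\tilde m_{a,I}^t$ is tame and $\|\tilde m_{a,I}^t-m_{a,I}^t\|$ is small;

(ii) $\partial_IS_a^t(X)-\tilde m_{a,I}^t(X_I)$ is small.

For $t=0$ we take $\tilde m_a^0=0$, and $S_a^0=0$. Assume (i) and (ii) at time $t$. We describe the next step for decoder 1. The step for decoder 2 is symmetric.

*Step 1: the working posterior is nearly correct.* Let $\tilde\nu=\nu_1[\tilde m_2^t]$, which is determined by $(Y_1,H^t)$. By Lemma 4, (1) and (ii),

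$$\mathbb E\,W^2\big(\mathrm{Law}(X\mid Y_1,H^t),\tilde\nu\big)\le n\,\mathbb E\big(\partial_IS_2^t(X)-\tilde m_{2,I}^t(X_I)\big)^2=o(n).\tag{6}$$

Optimal coupling gives a vector $\tilde X$, with conditional law $\tilde\nu$ given $(Y_1,H^t)$, such that $X_I-\tilde X_I$ is small. In particular, $\tilde X_I$ is tame.

Now let $X^\circ$ have conditional law $\tilde\nu$ given all of $(Y,H^t)$. Then $X_I^\circ$ has the same law as $\tilde X_I$, so it is tame too. By (1), (i) and Lemma 3(b),

$$\mathbb E\,W^2(\tilde\nu,\nu_1^t)\le n\,\mathbb E\big(\tilde m_{2,I}^t(X_I^\circ)-m_{2,I}^t(X_I^\circ)\big)^2=o(n).\tag{7}$$

*Step 2: the new symbols.* Put $\hat m=T_1\tilde m_2^t$ and $\hat g_i=\hat m_i+\tilde m_{2,i}^t$. The marginals of $\tilde\nu$ are $\beta[\hat g_i]$, so $\hat g_I$ is tame by Lemma 3(a). By (i), so is $\hat m_I$. The marginals of $\nu_1^t$ are $\beta[m_{1,i}^{t+1}+m_{2,i}^t]$. From (7), (2), Lemma 3(c) and (i) we conclude that $\|\hat m_I-m_{1,I}^{t+1}\|$ is small.

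Fix a dense sequence in $\mathcal M$, and let $Q_\delta(m)$ be its first element at distance less than $\delta$ from $m$. By compactness, $Q_\delta$ takes a finite number $d(\delta)$ of values on $\{|m(0)|\le1/\delta\}$. Let $N$ be the number of classes defined by all $k$ original rounds together with the symbols added so far. Adding the symbols $Q_\delta(\hat m_i)$ produces at most

$$d(\delta)N+\#\{i:|\hat m_i(0)|>1/\delta\}$$

classes. If $\delta=\delta_n$ tends to zero slowly enough, this has expectation $o(n)$. Decoder 1 writes $\tilde m_{1,i}^{t+1}=Q_{\delta_n}(\hat m_i)$. This rule commutes with relabelings, the protocol remains coarse, and (i) holds at time $t+1$.

*Step 3: the new symbols describe what decoder 1 has revealed.* Let $H'$ consist of $H^t$ and everything that decoder 1 writes in round $t+1$. It is the transcript of a coarse protocol in which decoder 2 is silent in the last round. By Lemma 4, the density of $X$ given $H'$ is

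$$\alpha\exp(-\Phi-S_1^{t+1}-S_2^t).$$

We verify (3) for $H'$, with $g_i=\tilde m_{1,i}^{t+1}+\tilde m_{2,i}^t$. The variables $(Y_1,H^t,I)$ determine $H'$, the class $C$ and the function $\zeta$. Given these variables, $\langle\zeta(\tilde X_j)\rangle$ has mean $\langle\int\zeta\,d\beta[\hat g_j]\rangle$. It is a $|C|^{-1/2}$-Lipschitz function of $\tilde X$, so its conditional variance is at most $1/|C|$. Moreover, $g_j=g_I$ for $j\in C$, and a uniform element of $C$ is a uniform site. Therefore

$$\mathbb E\Big|\langle\zeta(X_j)\rangle-\int\zeta\,d\beta[g_I]\Big|\le\mathbb E|X_I-\tilde X_I|+\mathbb E|C|^{-1/2}+\mathbb E\,W(\beta[\hat g_I],\beta[g_I]).$$

All three terms tend to zero, the last by Lemma 3(c). Lemma 5 now shows that

$$\partial_I(S_1^{t+1}+S_2^t)(X)-(\tilde m_{1,I}^{t+1}+\tilde m_{2,I}^t)(X_I)$$

is small. Subtracting (ii) for decoder 2 at time $t$ gives (ii) for decoder 1 at time $t+1$. This completes the induction.

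*Conclusion.* By Lemma 4, (1) and (ii) at time $k$, the expected squared distance between $\mathrm{Law}(X\mid H^k)$ and $\prod_i\beta[\tilde m_{1,i}^k+\tilde m_{2,i}^k]$ is $o(n)$. By (i) and Lemma 3(c), we may replace this product by $b^k$. The assertion about $\nu_a^k$ follows from (6) and (7) at $t=k$. The last assertion holds because $\mathbb E[X\mid H]$ is the best estimator based on $H$, and the distance between two means is at most $W$. ∎

### 3.2 Convergence to the Posterior

By Theorem 1, it remains to find some coarse protocol that approximates the posterior marginals in $k$ rounds. Characterizing a convex problem through an auxiliary iteration is a strategy familiar from [3].

Our protocol solves for whole Langevin trajectories at once, as parallel samplers do [1]. It uses Peaceman–Rachford splitting [14], with the contraction estimate of [10], arranged as in a wave digital filter [8]. It appears only in the proof, and the TDA never runs it.

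**Lemma 6** *For every $k$ and $\varepsilon>0$ there is a coarse $k$-round protocol whose transcript determines a probability measure $\hat f$ on $\mathbb R^n$ with the following property. For every 1-Lipschitz map $\Gamma:\mathbb R^n\to\mathbb R^n$, which may depend on $Y$,*

$$\Big(\frac1n\sum_j\mathbb E\,W^2(\Gamma_j\hat f,\Gamma_jf)\Big)^{1/2}\le\sqrt3\,\lambda^k+\varepsilon.$$

*Proof:* We use a step size $\gamma$, a rounding width $\delta$, and integers $J$ and $N$. None of them depends on $n$.

*The target.* Let $U=\Phi+V_1+V_2$, so that $f=\alpha e^{-U}$. Given $Y$, run $N$ independent copies of the stationary diffusion

$$dZ(u)=-\nabla U(Z(u))\,du+\sqrt2\,dB(u),\qquad Z(0)\sim f.$$

The Brownian motions are independent of $(X,Y)$ and of the starting points. Let $Z$ be the array of the $JN$ vectors obtained at times $\gamma,2\gamma,\dots,J\gamma$. Maps on $\mathbb R^n$ act on such arrays vector by vector. For a random array $z$, write

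$$[z]^2=\frac{\mathbb E|z|^2}{nJN}.$$

Within each copy, define $(Dz)_s=(z_s-z_{s-1})/\gamma$ for $1\le s\le J$, with the convention $z_0=0$. Then $z\cdot Dz\ge0$. Let $\xi$ be the array of increments $\sqrt2\,(B(s\gamma)-B((s-1)\gamma))/\gamma$, with entries rounded to $\delta\mathbb Z$. Define the residual

$$e=DZ+\nabla U(Z)-\xi.$$

Apart from rounding, $e_s$ is the average of $\nabla U(Z(s\gamma))-\nabla U(Z(u))$ over the $s$th time interval, plus $Z(0)/\gamma$ when $s=1$. The map $\nabla U$ is $K$-Lipschitz, $\mathbb E|Z(0)|^2\le n$, and $\mathbb E|\nabla U(Z(u))|^2\le Kn$ by Lemma 1(b). Thus

$$[e]\le K\big(\gamma\sqrt K+\sqrt{2\gamma}\big)+\frac1{\gamma\sqrt J}+\delta.\tag{8}$$

*The protocol.* Put $U_a=V_a+\Phi/2$ and $\sigma=\sqrt K/2$. Writing $\sigma$ also for multiplication by $\sigma$, define

$$R_a=(\sigma-\nabla U_a)\circ(\sigma+\nabla U_a)^{-1}.$$

The Jacobian of $R_a$ is $(\sigma-A)(\sigma+A)^{-1}$, where $A$ is a Hessian of $U_a$. The eigenvalues of $A$ lie in $[1/2,K/2]$, so $R_a$ is $\lambda$-Lipschitz.

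Take $H^0=\xi$, start from $r_1^0=r_2^0=0$, and set

$$z^t=(D+2\sigma)^{-1}(\xi+r_1^t+r_2^t),\qquad r_a^{t+1}=R_a(2\sigma z^t-r_a^t)\ \text{ rounded to }\delta\mathbb Z.$$

In round $t+1$, decoder $a$ writes at site $i$ the $JN$ entries of $r_a^{t+1}$ that belong to that site. These rules commute with relabelings.

*Contraction.* Let $r_a^*=\sigma Z-\nabla U_a(Z)$. Then

$$R_a(2\sigma Z-r_a^*)=r_a^*,\qquad (D+2\sigma)Z=\xi+e+r_1^*+r_2^*.$$

Put $\Delta_a=r_a^t-r_a^*$ and $v=(D+2\sigma)^{-1}(\Delta_1+\Delta_2)$. We have

$$z^t-Z=v-(D+2\sigma)^{-1}e,$$

and $(D+2\sigma)^{-1}$ has operator norm at most $1/(2\sigma)$. Expanding squares gives

$$\sum_a|2\sigma v-\Delta_a|^2=\sum_a|\Delta_a|^2-4\sigma\,v\cdot Dv\le\sum_a|\Delta_a|^2.$$

The quantities $d_t=(\sum_a[r_a^t-r_a^*]^2)^{1/2}$ therefore satisfy

$$d_{t+1}\le\lambda d_t+\sqrt2\,([e]+\delta),\qquad [z^t-Z]\le\frac{\sqrt2\,d_t+[e]}{\sqrt K}.$$

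Each vector of $Z$ has the same joint law with $Y$ as $X$ has. Also $\mathbb EX_1^2\le1$ and $\mathbb EX_1\varphi'(X_1)=1$. By Lemma 1(b) and (c),

$$[r_a^*]^2\le\mathbb E\big(\sigma X_1-\tfrac12\varphi'(X_1)\big)^2+L\le\frac{K+M}4+L\le\frac{3K}4.$$

Hence $d_0^2\le3K/2$, and

$$[z^k-Z]\le\sqrt3\,\lambda^k+(2k+1)([e]+\delta).\tag{9}$$

*Coarseness.* The records lie in a fixed lattice of dimension $(2k+1)JN$, and the bounds above show that $\mathbb E|H_I^k|^2$ is bounded in $n$. For every $R$, the expected number of classes is at most the number of lattice points of norm at most $R$, plus $O(n/R^2)$. It is therefore $o(n)$.

*The measure.* Let $\hat f$ and $\bar f$ be the empirical measures of the $JN$ vectors in $z^k$ and in $Z$. By (2),

$$\frac1n\sum_j\mathbb E\,W^2(\Gamma_j\hat f,\Gamma_j\bar f)\le[z^k-Z]^2.$$

At each time, the $N$ copies are independent samples from $f$ given $Y$. For a law on $\mathbb R$ with bounded centered sixth moment, the empirical measure of $N$ independent samples is at expected squared distance $O(N^{-1/2})$ from that law [9, Theorem 1]. By convexity, $\mathbb E\,W^2(\Gamma_j\bar f,\Gamma_jf)=O(N^{-1/2})$, with an absolute constant.

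Choose $\gamma$ and $\delta$ small, and then $J$ and $N$ large. The lemma follows from (8), (9) and the triangle inequality. ∎

We can now prove the central result. Its second part says that a working posterior is accurate for other features of the signal as well, such as its coordinates in any fixed orthonormal basis.

**Theorem 2** *For every $k\ge0$,*

$$\limsup_{n\to\infty}\ \sup_{w_1,w_2}\ \frac1n\sum_{i=1}^n\mathbb E\,W^2(b_i^k,f_i)\le12\,\lambda^{2k},$$

*where the supremum is over all channels satisfying the assumptions of this section. Likewise,*

$$\limsup_{n\to\infty}\ \sup_{w_1,w_2,\Gamma}\ \frac1n\sum_{j=1}^n\mathbb E\,W^2(\Gamma_j\nu_1^k,\Gamma_jf)\le12\,\lambda^{2k},$$

*where $\Gamma$ ranges over deterministic 1-Lipschitz maps from $\mathbb R^n$ to $\mathbb R^n$, applied to the signal $x$.*

*Proof:* It suffices to consider an arbitrary sequence of channels and maps. Take the protocol of Lemma 6, enlarge it by Theorem 1, and let $H$ be the final transcript.

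For the first bound, let $\mathcal F$ be the $\sigma$-field generated by $H$, and let $\Gamma$ be the identity. For the second, let $\mathcal F$ be generated by $(Y_1,H)$, and replace $\Gamma$ by $\Gamma\circ\tau_1$ to pass to the symmetric model. In both cases $\Gamma$ and $\hat f$ are $\mathcal F$-measurable.

The transcript is a function of $(Y,H^0)$, and $H^0$ is independent of $(X,Y)$. Hence $\mu:=\mathrm{Law}(X\mid\mathcal F)$ equals $\mathbb E[f\mid\mathcal F]$. By convexity,

$$W^2(\Gamma_j\hat f,\Gamma_j\mu)\le\mathbb E\big[W^2(\Gamma_j\hat f,\Gamma_jf)\mid\mathcal F\big].$$

Lemma 6 and the triangle inequality give

$$\Big(\frac1n\sum_j\mathbb E\,W^2(\Gamma_j\mu,\Gamma_jf)\Big)^{1/2}\le2\sqrt3\,\lambda^k+2\varepsilon.$$

By Theorem 1 and (2), we can replace $\mu$ by $b^k$ in the first case, and by $\nu_1^k$ in the second, at a cost of $o(1)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

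In particular, the mean of $b^k$ attains the minimum mean squared error per coordinate up to $12\lambda^{2k}+o(1)$. For large $n$, accuracy $\varepsilon$ is reached in $O(\sqrt K\log(1/\varepsilon))$ iterations.

## 4 Discussion and Examples

Three examples mark the limits of Theorem 2. All use the standard Gaussian prior and standard Gaussian noise, so that $K=1+2L$.

**The rate is sharp.** Let $n$ be even. Let each channel report $\sqrt{L/2}\,(x_{2j-1}-x_{2j})$ plus noise, for $j\le n/2$, where $x$ is its input. For every interleaver, the messages $m_{a,i}^k$ are affine with a common slope $c_k$, given by

$$c_0=0,\qquad c_{k+1}=\frac{L(1+c_k)}{L+2(1+c_k)}.$$

This map is increasing and concave, and it has derivative $\lambda^2$ at its positive fixed point $c_*=(\sqrt K-1)/2$. Thus $c_k\uparrow c_*$ and $c_*-c_k\ge\lambda^{2k}c_*$. The variance $v_k=1/(1+2c_k)$ of $b_i^k$ decreases to $K^{-1/2}$, and

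$$v_k-K^{-1/2}\ge\frac{\sqrt K-1}{K}\,\lambda^{2k}.$$

The two pairings of the sites form a union of cycles. Fix $\ell\ge k$. With probability tending to one, the cycle through $I$ has more than $2\ell+1$ sites. In that case $b_I^k$ and $b_I^\ell$ are the exact posteriors given the nearest $k$ and $\ell$ measurements on each side. By orthogonality of conditional expectations, the expected squared difference between the means of $b_I^k$ and $f_I$ is then at least $v_k-v_\ell$. Letting $\ell\to\infty$ and using Theorem 2, we obtain

$$\frac{\sqrt K-1}{K}\,\lambda^{2k}\ \le\ \limsup_{n\to\infty}\ \sup_{w_1,w_2}\ \frac1n\sum_i\mathbb E\,W^2(b_i^k,f_i)\ \le\ 12\,\lambda^{2k}.$$

**The interleaver is needed.** Use the same channels with $\tau$ equal to the identity. The variance of $f_i$ is now $(1+1/K)/2$, while the TDA still converges to the strictly smaller value $K^{-1/2}$. The error does not vanish, however large $n$ and $k$ are. This is the kind of discrepancy observed in [21].

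**The limits cannot be exchanged.** Gaussian belief propagation is known to diverge on some models (see [24]), and the all-ones direction is a recognized source of instability in message passing [11]. In the following example no interleaver prevents divergence.

Let $P$ be the projection onto the unit vector $\mathbf u=n^{-1/2}(1,\dots,1)$. Let the channels report $2(x-Px)$ and $2Px$, plus noise. Then $L=4$ and the interleaver has no effect. The messages have the form $m_{a,i}^k(t)=c_a^kt-\theta_{a,i}^k$.

Let $\Sigma$ be the covariance of $\nu_a^k$, whose diagonal entries share a value $v$. The update is

$$c_a^{k+1}=v^{-1}-1-c_{\bar a}^k,\qquad \theta_a^{k+1}=v^{-1}\Sigma\big(\theta_{\bar a}^k-\nabla V_a(0)\big)-\theta_{\bar a}^k.$$

It gives $c_1^k=4+O(1/n)$ and $c_2^k=O(1/n)$, uniformly in $k\ge1$. Put $s_a^k=\mathbf u\cdot\theta_a^k/(2\,\mathbf u\cdot y_2)$, which is defined almost surely. Then $s_1^1=0$, and for $k\ge1$,

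$$s_1^{k+1}=4s_2^k,\qquad s_2^{k+1}=-\tfrac49s_1^k+\tfrac59,$$

up to errors of $O(1/n)$ in the three coefficients. Hence $s_2^6=965/729+O(1/n)$, which exceeds 1 for large $n$. From then on, $|s_2^k|$ grows along even $k$ by a factor of at least $11/9-O(1/n)$ every two iterations.

The recursion also expresses $s_2^k$ as an affine function, with bounded coefficients, of $s_1^k+s_2^k$ and $s_1^{k+1}+s_2^{k+1}$. These sums are therefore unbounded. The mean of $b^k$ is $(\theta_1^k+\theta_2^k)/(1+c_1^k+c_2^k)$, so for every large fixed $n$ it is almost surely unbounded in $k$. In this example the TDA first approaches the correct marginals, as Theorem 2 requires, and later leaves them.

Several questions remain. Our compactness arguments give no useful rate in $n$. We also assume that the data come from the model used by the decoder, since Lemma 4 depends on this. Finally, binary signals are not covered. Lemmas 4 and 5 need only an upper bound on the channel Hessians. In Theorem 1, convexity serves to keep the messages regular and the working posteriors stable. Finding a substitute for that stability in discrete models would extend the sufficiency of turbo messages to codes that have no local structure.
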